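# Near-optimal reduced model reconstruction with signed weights on well-connected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Reconstruction methods improve a reduced network model by retuning its weights while keeping its graph. We bound how far the best such model can be from the best unstructured one. The weights may have any sign and size, and each of the $m$ inputs and $p$ outputs is tied to a prescribed node. Let $k=\max\{m,p\}$, and let the graph have $r$ nodes, be $(k+1)$-connected, and have minimum degree $\delta>40(k+1)+16\ln\delta$. We prove that every stable system of order at most $r\,(1-(40(k+1)+16\ln\delta)/\delta)$ can be approximated arbitrarily well, in the $H^2$ and $H^\infty$ norms, by a stable model on this graph. Only the self-loops and at most $(k+1)r$ edges of the initial model have to change. Hence the infimum of the $H^2$ reconstruction error lies between the unstructured optimal errors of orders $r$ and $(1-O((k+\ln\delta)/\delta))r$. For symmetric systems with collocated inputs and outputs, $k$-connectivity suffices and symmetry is kept, provided that all edges may be retuned. Conversely, connectivity $k-1$ is not enough, average degree $\Omega(k)$ is needed to reach an order proportional to $r$, and band graphs with $m=p$ can lose $\Omega(kr/\delta)$ states. A version for sparse graphs is also given.

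**Index Terms**—Graph connectivity, model reduction, network system, structured realization

## I. INTRODUCTION

For simulation and control, a large stable network

$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $y\in\mathbb R^p$, is usually replaced by a model

$$\dot x_r=A_rx_r+B_ru,\qquad y_r=C_rx_r \tag{2}$$

with $r\ll n$ states. Balanced truncation [1] and $H^2$ optimal interpolation [2] give accurate models, but their states mix all the nodes. Clustering [3] and Kron reduction [4] return a smaller network whose nodes, edges, actuators, and sensors can be traced to the original one. They are often far less accurate; see [5] for a recent comparison.

Reconstruction methods try to narrow this gap by optimizing the reduced model on its fixed graph. Cheng et al. [6] optimize the edge weights of a clustered network. Sato [7] starts from the output of an arbitrary structure-preserving method and optimizes a diagonal shift together with $B_r$ and $C_r$; positive systems are treated in [8]. Necoara and Ionescu [9] study a related problem for interconnected subsystems. These methods rely on local optimization or on relaxations. They leave open how good the *best* model on the given graph is. Thus one cannot tell whether a poor result is due to the optimizer or to the graph.

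Some neighboring questions have been answered. A balanced truncation can be rewritten as a network if the graph and the input and output patterns are not prescribed [10]. Du and Li [11], [12] give algebraic tests for whether a given pattern exactly realizes a given transfer function, or nearly all transfer functions. For a symmetric system with one collocated input and output, Duarte's inverse eigenvalue theorem [13], applied to a spanning tree, shows that every connected graph is as good as the complete graph. We know of no comparable guarantee in terms of connectivity and degree for several inputs and outputs.

This paper gives such a guarantee. Throughout, preserving the structure means preserving the graph and the positions of the inputs and outputs. Signs are not preserved, and the weights may grow as the tolerance decreases. With $k=\max\{m,p\}$, the results are the following.

(i) If the graph has a $(k+1)$-backbone $F$, that is, a $(k+1)$-connected, $(k+1)$-dominating set containing the input and output nodes, then models on the graph approximate every stable system of order $r-|F|$ (Theorem 1). At most $(k+1)r$ edges are retuned.

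(ii) On a $(k+1)$-connected graph of minimum degree $\delta$, only $O(r(k+\ln\delta)/\delta)$ states are lost (Theorem 2). Any $H^2$ or $H^\infty$ error bound for unstructured reduction therefore transfers to the prescribed graph at this slightly smaller order.

(iii) A linkage condition gives a similar result for sparse graphs (Theorem 3).

(iv) Edge counts, cuts, and distances limit every reconstruction method (Theorem 4). Consequently, the connectivity in (ii) is optimal up to one. For $m=p$ and $\ln\delta\le k$, the loss is optimal up to a constant factor.

The main idea is to make a small set of nodes act as a bus that carries $k+1$ independent signals to all other nodes. We obtain the bus from the orthogonal representations of Lovász, Saks, and Schrijver [14].

Section II formulates the problem, and Section III develops the construction. Section IV presents the algorithm, its guarantee, and the converse bounds. Section V gives analytical examples, and Section VI concludes.

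**Notation:** Transfer functions are real, rational, and strictly proper, and their order is the McMillan degree. We put $\|G\|_*:=\max\{\|G\|_{H^2},\|G\|_{H^\infty}\}$. The subgraph of $\Gamma$ induced by $F$ is $\Gamma[F]$, and $X[S,T]$ is a submatrix of $X$. A graph is $q$-connected if it has more than $q$ nodes and stays connected whenever fewer than $q$ nodes are deleted.

## II. PROBLEM SETTING

### A. Assumption

System (1) is stable and has transfer function $G$. Some reduction method has produced a simple undirected graph $\Gamma=(\mathcal V,\mathcal E)$ on $r$ nodes, a list $\mathcal U$ of $m$ distinct input nodes, and a list $\mathcal Y$ of $p$ distinct output nodes. The two lists may overlap, and their members are called *port nodes*. Let

$$\mathcal P(\Gamma):=\{X\in\mathbb R^{r\times r}\mid X_{uv}=0\text{ for all distinct nonadjacent }u,v\}.$$

Let $I_{\mathcal U}$ and $I_{\mathcal Y}$ consist of the corresponding columns of $I_r$. A *model on $\Gamma$* is a system (2) such that

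$$A_r\in\mathcal P(\Gamma)\text{ is stable},\qquad B_r=I_{\mathcal U}D_B,\qquad C_r=D_CI_{\mathcal Y}^\top, \tag{3}$$

where the gains $D_B$ and $D_C$ are diagonal. Its transfer function is denoted by $G_r$. The initial model $(\tilde A_r,\tilde B_r,\tilde C_r)$ has this form with nonzero gains.

A system is *symmetric* if it has a realization with $A=A^\top$ and $C=B^\top$. A *symmetric model on $\Gamma$* satisfies $\mathcal U=\mathcal Y$, $A_r=A_r^\top$, and $D_B=D_C$.

### B. Unstructured $H^2$ optimal model reduction problem

Our benchmark is

$$e_d(G):=\inf\{\|G-H\|_{H^2}\mid H\text{ is stable and has order at most }d\}.$$

### C. Reconstruction problem on a prescribed graph

> **Problem 1:** Minimize $\|G-G_r\|_{H^2}$ over all models on $\Gamma$.

Let $e(G,\Gamma)$ be the infimum. Unlike in [7], the edge weights are variables here.

The *effective order* $d(\Gamma)$ is the largest $d$ such that every stable $p\times m$ transfer function of order at most $d$ is an $H^2$ limit of models on $\Gamma$. When $\mathcal U=\mathcal Y$, we define $d_{\rm s}(\Gamma)$ in the same way with symmetric systems and symmetric models. Both numbers also depend on the port nodes. For every $G$,

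$$e_r(G)\le e(G,\Gamma)\le e_{d(\Gamma)}(G). \tag{4}$$

Thus $r-d(\Gamma)$ measures the cost of the graph. Three points explain the formulation.

(i) Condition (3) allows zero weights. Stability is an open condition and $\|\cdot\|_*$ depends continuously on a stable model, so such weights can be perturbed to retain every edge.

(ii) Signs must be free. If the off-diagonal entries of $A_r$ are nonnegative, each entry of the impulse response has constant sign. This already excludes some systems of order two.

(iii) Limits must be allowed. If $\mathcal U\cap\mathcal Y=\emptyset$, then $C_rB_r=0$. A target with nonzero first Markov parameter then cannot be approached with bounded parameters.

## III. THEORETICAL ANALYSIS

### A. Slow model of a stiff network

We need a standard singular perturbation argument [15] in the following form. Similar limits underlie the work of Colin de Verdière on graph minors [16].

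**Lemma 1:** Let $K$ be symmetric positive semidefinite, and let the columns of $\hat W$ be an orthonormal basis of $\ker K$. Suppose that $\bar A:=\hat W^\top A_0\hat W$ is stable. Then $A_0-\eta K$ is stable for all large $\eta$, and for any $B_r$ and $C_r$,

$$\big\|C_r(sI-A_0+\eta K)^{-1}B_r-C_r\hat W(sI-\bar A)^{-1}\hat W^\top B_r\big\|_*=O(\eta^{-1/2}).$$

**Proof:** In an orthonormal basis extending $\hat W$,

$$A_0-\eta K=\begin{pmatrix}\bar A&A_{12}\\A_{21}&A_{22}-\eta K_2\end{pmatrix},\qquad K_2\succ0.$$

Put $\tau:=1/(|s|+\eta)$. The following estimates hold uniformly for $\operatorname{Re}s\ge0$ and large $\eta$. We have $(sI+\eta K_2)^{-1}=O(\tau)$, so a Neumann series gives $R_2:=(sI-A_{22}+\eta K_2)^{-1}=O(\tau)$. Since $(sI-\bar A)^{-1}$ is bounded, a second Neumann series gives

$$R_1:=(sI-\bar A-A_{12}R_2A_{21})^{-1}=(sI-\bar A)^{-1}+O(\tau).$$

Hence the resolvent of $A_0-\eta K$ exists on the closed right half-plane and equals

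$$\begin{pmatrix}R_1&R_1A_{12}R_2\\R_2A_{21}R_1&R_2+R_2A_{21}R_1A_{12}R_2\end{pmatrix}=\begin{pmatrix}(sI-\bar A)^{-1}&0\\0&0\end{pmatrix}+O(\tau).$$

On the imaginary axis, $\tau\le1/\eta$ and $\int\tau^2d\omega=2/\eta$. $\square$

### B. Normal forms

Given $B_0\in\mathbb R^{q\times m}$ and $C_0\in\mathbb R^{p\times q}$, consider

$$\bar A=\begin{pmatrix}P&Q\\R&M\end{pmatrix},\qquad \bar G(s)=\begin{pmatrix}C_0&0\end{pmatrix}(sI-\bar A)^{-1}\begin{pmatrix}B_0\\0\end{pmatrix}, \tag{5}$$

where $P\in\mathbb R^{q\times q}$. Part (a) of the next lemma allows $M$ to be prescribed. This is why most of the initial weights can be kept.

**Lemma 2:** Let $H(s)=C_H(sI-A_H)^{-1}B_H$ with stable $A_H\in\mathbb R^{d\times d}$, $d\ge1$, and let $\epsilon>0$.

(a) Suppose that $\operatorname{rank}B_0=m$, $\operatorname{rank}C_0=p$, and $\ker C_0\not\subset\operatorname{im}B_0$. For every $M\in\mathbb R^{(d-1)\times(d-1)}$ with distinct eigenvalues, there are $P,Q,R$ such that $\bar A$ is stable and $\|H-\bar G\|_*<\epsilon$.

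(b) Suppose that $A_H=A_H^\top$, $C_H=B_H^\top$, $B_0$ is square and invertible, $C_0=B_0^\top$, and $B_0^\top B_0\succeq B_H^\top B_H$. Then there is a stable symmetric $\bar A$, with diagonal $M\in\mathbb R^{d\times d}$, such that $\|H-\bar G\|_*<\epsilon$.

**Proof:** (a) A change of basis in $\mathbb R^q$ does not affect $M$. Choose the last basis vector in $\ker C_0\setminus\operatorname{im}B_0$, and choose the others so that their span contains $\operatorname{im}B_0$. Then

$$B_0=\begin{pmatrix}B_1\\0\end{pmatrix},\qquad C_0=\begin{pmatrix}C_1&0\end{pmatrix},$$

where $B_1\in\mathbb R^{(q-1)\times m}$ has a left inverse $B_1^+$ and $C_1\in\mathbb R^{p\times(q-1)}$ has a right inverse $C_1^+$. Put $\hat B:=B_HB_1^+$ and $\hat C:=C_1^+C_H$, and define

$$A':=\begin{pmatrix}A_H&0\\0&-\theta I_{q-1}\end{pmatrix},\quad B':=\begin{pmatrix}\hat B\\I_{q-1}\end{pmatrix},\quad C':=\begin{pmatrix}\hat C&I_{q-1}-\hat C\hat B\end{pmatrix}.$$

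Then $C'B'=I_{q-1}$ and

$$C_1C'(sI-A')^{-1}B'B_1=H(s)+\frac{C_1B_1-C_HB_H}{s+\theta}.$$

Fix $\theta>0$ so large that the last term has norm less than $\epsilon/2$.

Use the columns of $B'$, followed by a basis of $\ker C'$, as a new basis. Then $B'$ becomes $\binom I0$ and $C'$ becomes $(I\ \ 0)$. Let $N$ be the trailing $d\times d$ block of the transformed $A'$. After a small perturbation, $N$ has distinct eigenvalues, the whole matrix is still stable, and the error is still below $\epsilon$.

It remains to show that $N$ is similar to a matrix $\begin{pmatrix}a&c^\top\\b&M\end{pmatrix}$, because a similarity on the last $d$ coordinates then yields (5). This is trivial for $d=1$. Otherwise, choose a real $b$ such that $(M,b)$ is controllable, which is possible because $M$ has distinct eigenvalues. The bordered matrix has characteristic polynomial

$$(s-a)\det(sI-M)-c^\top\operatorname{adj}(sI-M)\,b.$$

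By controllability, the last term ranges over all real polynomials of degree at most $d-2$. We can therefore choose $a$ and $c$ to obtain the characteristic polynomial of $N$. Two real matrices with the same simple spectrum are similar over $\mathbb R$.

(b) Put $S:=(B_0^\top B_0-B_H^\top B_H)^{1/2}$, $A':=\operatorname{diag}(A_H,-\theta I_m)$, and $B':=\binom{B_H}{S}$. The system $(A',B',B'^\top)$ has transfer function $H+S^2/(s+\theta)$, which is within $\epsilon$ of $H$ for large $\theta$. The columns of $B'B_0^{-1}$ are orthonormal. Complete them to an orthogonal matrix $T$, so that $T^\top B'=\binom{B_0}{0}$. Finally, diagonalize the trailing $d\times d$ block of $T^\top A'T$ orthogonally. $\square$

### C. Buses

Let $\mathcal U\cup\mathcal Y\subset F\subset\mathcal V$, and let $K\in\mathcal P(\Gamma[F])$ be symmetric positive semidefinite. Let the columns of $W\in\mathbb R^{|F|\times q}$ be a basis of $\ker K$, and denote the rows of $W$ by $w_v^\top$. We call $(F,K)$ a *bus of width $q$* if the following hold.

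- **(B1)** The $w_v$ with $v\in\mathcal U$ are linearly independent, and so are the $w_v$ with $v\in\mathcal Y$.
- **(B2)** For each $v\notin F$, the $w_u$ with $u\in F$ adjacent to $v$ span $\mathbb R^q$.
- **(B3)** The matrices $w_uw_v^\top$ with $u,v\in F$ adjacent span $\mathbb R^{q\times q}$.

These conditions do not depend on the choice of basis. For nonsymmetric targets we need one more.

- **(B4)** There are $x,x'\in\ker K$ with $x=0$ on $\mathcal Y$, $x'=0$ on $\mathcal U$, and $x^\top x'\ne0$.

**Lemma 3:** Let $(F,K)$ be a bus in $\Gamma$, and let $\epsilon>0$.

(a) Suppose that (B4) holds. Let $\tilde A_r$ be any real $r\times r$ matrix, and let $H$ be stable of order at most $r-|F|+1$. Then there is a stable $A_r\in\tilde A_r+\mathcal P(\Gamma)$ such that

$$\|H-\tilde C_r(sI-A_r)^{-1}\tilde B_r\|_*<\epsilon. \tag{6}$$

(b) Suppose that $\mathcal U=\mathcal Y$, $q=m$, and $F\ne\mathcal V$. Every stable symmetric $H$ of order at most $r-|F|$ is within $\epsilon$ of a symmetric model on $\Gamma$ in the norm $\|\cdot\|_*$.

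**Proof:** Take $W$ with orthonormal columns, put $J:=\mathcal V\setminus F$, and extend $K$ by zeros. Then $\hat W:=\operatorname{diag}(W,I_{|J|})$ is an orthonormal basis of $\ker K$. By adding decoupled stable states, we may assume that $H$ is realized with exactly the stated number of states.

(a) Because the port nodes lie in $F$, we have $\hat W^\top\tilde B_r=\binom{B_0}{0}$ and $\tilde C_r\hat W=(C_0\ \ 0)$. By (B1), $B_0$ and $C_0$ have ranks $m$ and $p$. Write the vectors in (B4) as $x=Wz$ and $x'=Wz'$. Then $C_0z=0$, $z'^\top B_0=0$, and $z'^\top z\ne0$. Hence $z\in\ker C_0\setminus\operatorname{im}B_0$.

Add a diagonal matrix to $\tilde A_r[J,J]$ so that the result $M$ has distinct eigenvalues, for example by making the Gershgorin discs disjoint. Lemma 2(a) gives a stable $\bar A$ with error less than $\epsilon/2$. We claim that

$$\hat W^\top(\tilde A_r+\Delta)\hat W=\bar A,\qquad\Delta\in\mathcal P(\Gamma), \tag{7}$$

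is solvable. The four blocks of (7) involve disjoint sets of unknowns.

- For $u,v\in F$, the entry $\Delta_{uv}$ contributes $\Delta_{uv}w_uw_v^\top$ to $P$. By (B3), any $P$ is attainable.
- For $u\in F$ and $v\in J$, the entry $\Delta_{uv}$ contributes $\Delta_{uv}w_u$ to column $v$ of $Q$, and $\Delta_{vu}$ contributes $\Delta_{vu}w_u^\top$ to row $v$ of $R$. By (B2), any $Q$ and $R$ are attainable.
- The block $M$ requires only diagonal entries.

By Lemma 1, $A_r:=\tilde A_r+\Delta-\eta K$ is stable and satisfies (6) for large $\eta$.

(b) Take $B_r=C_r^\top=\beta I_{\mathcal U}$. By (B1), $B_0$ is invertible, and Lemma 2(b) applies when $\beta$ is large. Solve (7) with $\tilde A_r=0$. Since $\bar A$ is symmetric, $(\Delta+\Delta^\top)/2$ is also a solution. Now apply Lemma 1. $\square$

### D. Backbones

A *$q$-backbone* is a set $F\supset\mathcal U\cup\mathcal Y$ such that $\Gamma[F]$ is $q$-connected and every node outside $F$ has at least $q$ neighbors in $F$.

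**Theorem 1:** Let $F\ne\mathcal V$ be a $q$-backbone of $\Gamma$.

(a) If $q=k+1$, then $\Gamma$ has a spanning subgraph $\Gamma_0$ with at most $(k+1)r$ edges and the following property. For every initial model, every stable $H$ of order at most $r-|F|$, and every $\epsilon>0$, some stable $A_r\in\tilde A_r+\mathcal P(\Gamma_0)$ satisfies (6). In particular, $d(\Gamma)\ge r-|F|$.

(b) If $\mathcal U=\mathcal Y$ and $q=k$, then $d_{\rm s}(\Gamma)\ge r-|F|$, and the approximation holds in $\|\cdot\|_*$.

**Proof:** By Fact 1 in Appendix A, $\Gamma[F]$ has a $q$-connected spanning subgraph with at most $q|F|$ edges. Form $\Gamma_0$ by adding $q$ edges from each outside node to $F$. It has at most $qr$ edges.

In case (a), choose $v_0\notin F$ and put $F':=F\cup\{v_0\}$. In case (b), put $F':=F$. Adding a node with $q$ neighbors preserves $q$-connectivity, so $\Gamma_0[F']$ is $q$-connected.

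Let $K$ be the Gram matrix of the vectors that Fact 2 in Appendix A assigns to $\Gamma_0[F']$. Then $K\in\mathcal P(\Gamma_0[F'])$ is positive semidefinite and $\dim\ker K=q$. Its kernel consists of the linear dependencies among these vectors. Any $|F'|-q$ of the vectors are independent, so a nonzero kernel vector has at most $q-1$ zero entries. Equivalently,

$$\text{any }q\text{ of the vectors }w_v\text{ are linearly independent.} \tag{8}$$

This gives (B1) and (B2) in $\Gamma_0$. Each $u\in F'$ has at least $q$ neighbors $v$ in $\Gamma_0[F']$, so the matrices $w_uw_v^\top$ span $\{w_uz^\top\mid z\in\mathbb R^q\}$. Since the $w_u$ span $\mathbb R^q$, (B3) follows. Lemma 3(b) now proves (b).

In case (a), $v_0$ is not a port node, and each of $\mathcal Y\cup\{v_0\}$ and $\mathcal U\cup\{v_0\}$ has at most $q$ elements. By (8), there are kernel vectors $x$ and $x'$ that vanish on $\mathcal Y$ and $\mathcal U$, respectively, with $x_{v_0}=x'_{v_0}=1$. If $x^\top x'=0$, divide row $v_0$ and column $v_0$ of $K$ by 2. This doubles entry $v_0$ of every kernel vector, preserves (8), and changes the inner product to 3. Thus (B4) holds, and Lemma 3(a), applied to $\Gamma_0$, proves (a). $\square$

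We next show that small backbones exist. Bounds of this kind are known for connected and 2-connected dominating sets [17], [18]. We need explicit dependence on $q$ and do not optimize the constants.

**Lemma 4:** Let $\Gamma$ be $q$-connected with minimum degree at least $\delta$, where $\delta>40q+16\ln\delta$, and let $|\mathcal U\cup\mathcal Y|\le2q-1$. Then $\Gamma$ has a $q$-backbone with at most $(40q+16\ln\delta)r/\delta$ nodes.

**Proof:** Put $\mu:=18q+8\ln\delta$, and sample each node independently with probability $\mu/\delta$. By the Chernoff bound, a given node has fewer than $9q\le\mu/2$ sampled neighbors with probability at most $e^{-\mu/8}=e^{-9q/4}/\delta$. For every such node, add $9q$ of its neighbors. Add the port nodes as well, and call the resulting set $D$. Every node has at least $9q$ neighbors in $D$. Since $9qe^{-9q/4}\le1$ and $r>\delta$,

$$\mathbb E|D|\le(\mu+1)r/\delta+2q-1\le(20q+8\ln\delta)r/\delta.$$

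Fix an outcome $D$ that satisfies this bound.

Start from $F=\mathcal V$, and delete nodes outside $D$ one at a time as long as $\Gamma[F]$ can be kept $q$-connected. The final $F$ is a $q$-backbone, and $\Gamma[F]$ has minimum degree at least $9q$. For $v\in F\setminus D$, the graph $\Gamma[F\setminus\{v\}]$ has a separating set of fewer than $q$ nodes. Hence $v$ lies in a separating set of $\Gamma[F]$ with exactly $q$ nodes. Lemma 5 in Appendix B gives $|F\setminus D|\le|F|/2$, that is, $|F|\le2|D|$. $\square$

## IV. RECONSTRUCTION ALGORITHM AND ITS PROPERTIES

### A. Reconstruction algorithm

The preceding proofs give the following procedure.

> **Algorithm 1** Backbone reconstruction.
>
> **Input:** System (1), an initial model on a graph $\Gamma$ that has a $(k+1)$-backbone $F\ne\mathcal V$, and $\epsilon>0$.
>
> 1. Select $F$, for example as in Lemma 4. Construct $\Gamma_0$ and $K$ as in Theorem 1.
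> 2. Compute a stable reduced model $H$ of order at most $r-|F|$ by any unstructured method.
> 3. Approximate $H$ within $\epsilon/2$ by a system of the form (5), as in Lemmas 2(a) and 3(a).
> 4. Solve the linear equation (7) for $\Delta\in\mathcal P(\Gamma_0)$.
> 5. Starting from $\eta=1$, double $\eta$ until $A_r:=\tilde A_r+\Delta-\eta K$ is stable and satisfies (6).
>
> **Output:** $(A_r,\tilde B_r,\tilde C_r)$.

Step 5 terminates by Lemma 1. Only step 2 involves the original dimension $n$, and no structured optimization problem is solved.

### B. Near-optimality on well-connected graphs

Define

$$d_q:=\left\lceil r\left(1-\frac{40q+16\ln\delta}{\delta}\right)\right\rceil .$$

**Theorem 2:** Let $\Gamma$ have minimum degree at least $\delta$, and let the port nodes be placed arbitrarily.

(a) Suppose that $\Gamma$ is $(k+1)$-connected and $d_{k+1}\ge1$. Then every stable system of order at most $d_{k+1}$ can be approximated arbitrarily well in $\|\cdot\|_*$ by models on $\Gamma$. These models differ from the initial one only in the self-loops and on a fixed set of at most $(k+1)r$ edges. Consequently, for every stable system (1),

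$$e_r(G)\le e(G,\Gamma)\le e_{d_{k+1}}(G) \tag{9}$$

and

$$\inf_{\text{models on }\Gamma}\|G-G_r\|_{H^\infty}\le2\sum_{i>d_{k+1}}\sigma_i, \tag{10}$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the Hankel singular values of $G$.

(b) Suppose that $\mathcal U=\mathcal Y$, $\Gamma$ is $k$-connected, and $d_k\ge1$. Then every stable symmetric system of order at most $d_k$ can be approximated arbitrarily well in $\|\cdot\|_*$ by symmetric models on $\Gamma$.

**Proof:** Take $q=k+1$ in (a) and $q=k$ in (b). In both cases $|\mathcal U\cup\mathcal Y|\le2q-1$, and $d_q\ge1$ means $\delta>40q+16\ln\delta$. Lemma 4 gives a $q$-backbone with $r-|F|\ge d_q$, so Theorem 1 applies. Inequality (9) follows from (4). For (10), approximate a balanced truncation of order at most $d_{k+1}$ and use its error bound [1]. $\square$

### C. Sparse graphs

When degrees are small compared with $k$, a connected set of nodes can play the role of one state.

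**Theorem 3:** Let $t:=|\mathcal U\cup\mathcal Y|$. Let $\mathcal V_1,\dots,\mathcal V_N$, $N>t$, be disjoint connected node sets such that each of $\mathcal V_1,\dots,\mathcal V_t$ contains one port node. Let $F_0$ be the set of remaining nodes, and let $\mathcal N_i$ be the set of nodes of $F_0$ adjacent to $\mathcal V_i$. Suppose that any two of the $\mathcal N_i$ are joined by $2t+1$ node-disjoint paths in $\Gamma[F_0]$. Then $d(\Gamma)\ge N-t$. If $\mathcal U=\mathcal Y$, then also $d_{\rm s}(\Gamma)\ge N-t$.

**Proof:** Let $\Gamma'$ be obtained by contracting each $\mathcal V_i$ to a node $i$. Apply Lemma 1 with $K$ the sum of the Laplacians of the $\Gamma[\mathcal V_i]$. The columns of $\hat W$ are the normalized indicators of the $\mathcal V_i$ and of the single nodes of $F_0$. Every matrix in $\mathcal P(\Gamma')$ equals $\hat W^\top A_0\hat W$ for some $A_0\in\mathcal P(\Gamma)$, and $A_0$ can be taken symmetric when that matrix is. After rescaling the gains, every model on $\Gamma'$ is therefore a limit of models on $\Gamma$, and likewise for symmetric models. We may thus assume that $\Gamma=\Gamma'$.

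Put $q:=t+1$ for the first claim and $q:=t$ for the second. There is a positive definite $K_0\in\mathcal P(\Gamma[F_0])$ whose inverse $Z$ satisfies

$$\operatorname{rank}Z[\mathcal N_i,\mathcal N_j]\ge2q-1\quad\text{for all }i,j. \tag{11}$$

For $i=j$, this follows from definiteness. For one pair $i\ne j$, take $K_0=I+L$, where $L$ is the Laplacian of the disjoint paths. The submatrix of $Z$ indexed by their initial and final nodes is then diagonal with positive diagonal entries. Its determinant is therefore a nonzero rational function of $K_0$. A generic positive definite $K_0$ makes all these finitely many determinants nonzero.

We now choose $\gamma_1,\dots,\gamma_q\in\mathbb R^{F_0}$ in turn, subject to two conditions.

- The vector $\gamma_j$ is supported on $\mathcal N_j$, and $\gamma_l^\top Z\gamma_j=0$ for $l<j$.
- For every $i$, the restrictions of $Z\gamma_1,\dots,Z\gamma_j$ to $\mathcal N_i$ are linearly independent.

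The first condition defines a subspace of codimension at most $j-1$ in $\mathbb R^{\mathcal N_j}$. By (11), its image under $Z[\mathcal N_i,\mathcal N_j]$ has dimension at least $2q-j>j-1$. The second condition thus excludes only finitely many proper subspaces, and $\gamma_j$ exists.

Put $\gamma:=(\gamma_1\ \cdots\ \gamma_q)$, $F:=F_0\cup\{1,\dots,q\}$, and

$$K:=\begin{pmatrix}K_0&-\gamma\\-\gamma^\top&\gamma^\top Z\gamma\end{pmatrix},\qquad W:=\begin{pmatrix}Z\gamma\\I_q\end{pmatrix}.$$

Since $\gamma^\top Z\gamma$ is diagonal, $K\in\mathcal P(\Gamma[F])$. The Schur complement of $K_0$ is zero, so $K\succeq0$ and $W$ is a basis of $\ker K$. The vectors $w_1,\dots,w_q$ form a basis, which gives (B1). For every $i$, the $w_u$ with $u\in\mathcal N_i$ span $\mathbb R^q$. This gives (B2) for $i>q$, and (B3) by taking $i\le q$. If $q=t+1$, then (B4) holds with $x=x'$ equal to the last column of $W$. There are $N-q$ nodes outside $F$, so Lemma 3 proves both claims. $\square$

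### D. Limits of any reconstruction method

Part (c) below uses a zero count familiar from structured systems [19].

**Theorem 4:** The following bounds hold for every graph. Those for $d_{\rm s}$ assume $\mathcal U=\mathcal Y$.

(a) We have $(m+p)\,d(\Gamma)\le r+2|\mathcal E|+m+p$ and $(k+1)\,d_{\rm s}(\Gamma)\le r+|\mathcal E|+k$. If only a fixed set of edges may be retuned, the same bounds on the attainable order hold with $\mathcal E$ replaced by that set.

(b) Suppose that $\mathcal U$ lies in a set $\mathcal Z$ of $a$ nodes, fewer than $m$ of which have neighbors outside $\mathcal Z$. Then $d(\Gamma),d_{\rm s}(\Gamma)<m(a+1)$. The same holds with $(\mathcal Y,p)$ in place of $(\mathcal U,m)$.

(c) Suppose that $\mathcal U'\subset\mathcal U$ and $\mathcal Y'\subset\mathcal Y$ have $j$ nodes each and are at distance $\ell\ge1$. Then $d(\Gamma),d_{\rm s}(\Gamma)\le\max\{j-1,\ r-j\ell\}$.

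**Proof:** Convergence in $H^2$ implies locally uniform convergence on $\operatorname{Re}s>0$. We use this in all three parts.

(a) Let $d=d(\Gamma)$, and let $\Phi$ map a transfer function to its first $2d$ Taylor coefficients at $s=1$. The map $\Phi$ is continuous. It is injective on systems of order at most $d$, because each entry of a difference of two such systems has a numerator of degree less than $2d$. Consider

$$\sum_{i=1}^d\frac{c_ib_i^\top}{s+\lambda_i},\qquad0<\lambda_1<\dots<\lambda_d,\quad c_i\ne0,\quad(b_i)_1=1.$$

This family is parametrized injectively by $d(m+p)$ real numbers. By Fact 3 in Appendix A, its image under $\Phi$ has dimension $d(m+p)$. That image lies in the closure of the image of the models on $\Gamma$, whose dimension is at most the number $r+2|\mathcal E|+m+p$ of free parameters. For $d_{\rm s}$, use the family with $c_i=b_i$ and $(b_i)_1>0$. Frozen weights simply do not count as parameters.

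(b) Fix a model on $\Gamma$, and consider the equation $(sI-A_r)x=B_ru$. Restrict $x$ to the nodes of $\mathcal Z$ that have no neighbor outside $\mathcal Z$. The rows outside $\mathcal Z$ then hold automatically, which leaves $a$ equations in at least $a+1$ unknowns. For polynomial unknowns of degree at most $a$, there are at least $(a+1)^2$ coefficients and at most $a(a+2)$ linear conditions. A nonzero solution exists, and it has $u\ne0$ because $sI-A_r$ is nonsingular. With $y:=C_rx$, we obtain a nonzero polynomial pair $(u,y)$ of degree at most $a$ such that $G_ru=y$. Normalizing the coefficients and passing to a subsequence shows that every limit $H$ of models also has such a pair.

Let $h_i:=\sum_{l=1}^{a+1}1/(s+\lambda_{il})$ for $i=1,\dots,m$, where all $\lambda_{il}$ are positive and distinct. Let $H$ have first row $(h_1,\dots,h_m)$ and zeros elsewhere. In the symmetric case, take $H=\operatorname{diag}(h_1,\dots,h_m)$ instead. The order is $m(a+1)$. If $Hu$ is a polynomial, each $u_i$ vanishes at the $a+1$ points $-\lambda_{il}$. For degree at most $a$, this forces $u=0$ and $y=0$. Hence $H$ is not a limit. The statement for outputs follows by transposition.

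(c) Let $G_r'$ be the block of $G_r$ from $\mathcal U'$ to $\mathcal Y'$. Since $A_r^i[\mathcal Y',\mathcal U']=0$ for $i<\ell$, we have $G_r'=O(s^{-\ell-1})$ at infinity. The product $\det(sI-A_r)\det G_r'$ is, up to sign, the determinant of the Rosenbrock matrix of this block. It is therefore a polynomial, and its degree is at most $r-j(\ell+1)$.

Suppose that the effective order is $d\ge j$, and put

$$H':=\operatorname{diag}\left(\frac{(s-1)^{d-j}}{\prod_{i=1}^{d-j+1}(s+i)},\frac1{s+1},\dots,\frac1{s+1}\right).$$

This $j\times j$ matrix has a realization $(\Lambda,B',C')$ with $d$ states and diagonal $\Lambda$. It is thus the corresponding block of a system of order at most $d$. That system can be taken symmetric: use the columns of $B'$ and of $C'^\top$ as input columns at the disjoint sets $\mathcal U'$ and $\mathcal Y'$. By Hurwitz's theorem, every sufficiently close model has $\det G_r'\not\equiv0$, with $d-j$ zeros near $s=1$. Hence $d-j\le r-j(\ell+1)$. $\square$

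For $m=p=k$, part (a) shows that reaching order $(1-o(1))r$ requires retuning at least $(k-\frac12)r-o(kr)$ edges. Theorem 2(a) retunes at most $(k+1)r$.

## V. EXAMPLES

### A. Graphs obtained by the Kron reduction method

Two retained nodes are adjacent in a Kron-reduced graph exactly when they are joined by a path whose interior nodes are all eliminated [4]. Any path between retained nodes therefore induces a path through the retained nodes it visits. If the original graph is $\delta$-connected, so is every Kron-reduced graph with $r>\delta$ nodes. When $\delta>40(k+1)+16\ln\delta$, Theorem 2 applies to every such choice of retained nodes that includes the ports.

### B. Band graphs

Join $u,v\in\{1,\dots,r\}$ when $0<|u-v|\le\delta$, where $k<\delta<r$ and $r\ge4k$. This graph is $\delta$-connected and has minimum degree $\delta$. Let the first $k$ nodes be the inputs and the last $k$ nodes be the outputs.

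Let $F$ consist of the port nodes and the nodes congruent to one of $1,\dots,k+1$ modulo $\delta$. Any $\delta$ consecutive nodes include $k+1$ nodes of $F$. Hence each node of $F$ is adjacent to the next $k+1$ nodes of $F$, as far as they exist, and each other node has $k+1$ neighbors in $F$. Thus $F$ is a $(k+1)$-backbone. Theorems 1 and 4(c) give

$$\frac{k(r-2k+1)}{\delta}\le r-d(\Gamma)\le(k+1)\left\lceil\frac r\delta\right\rceil+k.$$

As $r\to\infty$, the ratio of the two bounds tends to $(k+1)/k$. Theorem 1 is therefore nearly exact here, even for degrees too small for Theorem 2. The lower bound is at least $kr/(2\delta)$. So the loss in Theorem 2(a) is optimal up to an absolute constant when $m=p$ and $\ln\delta\le k$.

### C. Effect of connectivity

Take two cliques that share $k-1$ nodes. Let the first have $\delta+1\ge2k$ nodes and contain all the ports, and let the second be arbitrarily large. The graph is $(k-1)$-connected with minimum degree $\delta$. By Theorem 4(b), its effective orders are less than $k(\delta+2)$, however large $r$ is. Hence the connectivity in Theorem 2(b) is optimal, and that in Theorem 2(a) is optimal up to one.

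The extra unit of connectivity in Theorem 1(a) cannot be dropped. Let $\mathcal U=\mathcal Y$ be a clique, and join every other node to exactly these $k$ nodes. There is a $k$-backbone with $k+1$ nodes. However, $\det G_r$ is a constant multiple of

$$\frac{\prod_{v\notin\mathcal U}(s-(A_r)_{vv})}{\det(sI-A_r)},$$

so it either vanishes identically or has only real zeros. A diagonal target of order $k+2$ whose determinant vanishes at $1\pm\mathrm i$ is therefore not a limit. Thus $d(\Gamma)\le k+1$.

### D. Two-layer lattices

Let $\Gamma$ be the $L\times L\times2$ lattice, so that $r=2L^2$. Assume that $2t+1$ divides $L$ and that the $t$ port nodes lie in different rows of the top layer. Cut the top rows into segments $\mathcal V_i$ of $2t+1$ nodes. Then $F_0$ is the bottom layer.

Deleting at most $2t$ bottom nodes leaves an intact row and an intact column through each $\mathcal N_i$. By Menger's theorem, the hypothesis of Theorem 3 holds. All degrees are at most five, so Theorems 3 and 4(a) give

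$$\frac r{4t+2}-t\le d(\Gamma)\le\frac{6r}{m+p}+1.$$

Hence $d(\Gamma)=\Theta(r/k)$ once $r$ is a sufficiently large multiple of $k^2$.

## VI. CONCLUSION

We bounded the optimal value of the reconstruction problem on a prescribed graph with signed, unbounded weights. If the graph is $(k+1)$-connected and its minimum degree $\delta$ is large compared with $k$, the graph and the port positions cost only an $O((k+\ln\delta)/\delta)$ fraction of the states. Any stable unstructured model of the remaining order can be placed on the graph, to any accuracy, by retuning the self-loops and at most $(k+1)r$ edges. Cuts, edge counts, and distances show that these conditions are close to necessary.

We have not determined whether the term $\ln\delta$ can be removed, or whether $k$-connectivity suffices in Theorem 2(a). The results give no guarantee for models that must have nonnegative or bounded weights.

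## APPENDIX

### A. Known results

**Fact 1** ([20], [21]): A $q$-connected graph on $\nu$ nodes has a $q$-connected spanning subgraph with at most $q\nu$ edges.

**Fact 2** ([14]): The nodes of a $q$-connected graph on $\nu$ nodes can be assigned vectors in $\mathbb R^{\nu-q}$ such that distinct nonadjacent nodes receive orthogonal vectors and any $\nu-q$ of the vectors are linearly independent.

**Fact 3** ([22, Sec. 2.8]): A semialgebraic map does not increase the dimension of a semialgebraic set, and an injective one preserves it. A semialgebraic set and its closure have the same dimension.

### B. Nodes in minimum separating sets

The proof below uses the standard uncrossing of fragments; see, e.g., [20].

**Lemma 5:** In a $q$-connected graph on $\nu$ nodes with minimum degree at least $9q$, at most $\nu/2$ nodes belong to separating sets of size $q$.

**Proof:** For a node set $X$, let $\partial X$ be the set of its neighbors outside $X$, and let $X^*$ be the complement of $X\cup\partial X$. If $X$ and $X^*$ are nonempty, then $|\partial X|\ge q$. We call $X$ a *fragment* when equality holds. In that case $X^*$ is a fragment with the same boundary, and the degree bound gives $|X|>8q$. Every separating set of size $q$ is the boundary of a fragment.

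Let $X$ and $X'$ be fragments. Each of $X,X^*$ meets $X'\cup X'^*$, and each of $X',X'^*$ meets $X\cup X^*$. After replacing $X'$ by $X'^*$ if necessary, both $X\cap X'$ and $X^*\cap X'^*$ are therefore nonempty. Node by node, the indicator functions satisfy

$$\mathbf 1_{\partial(X\cap X')}+\mathbf 1_{\partial(X\cup X')}\le\mathbf 1_{\partial X}+\mathbf 1_{\partial X'}.$$

Both boundaries on the left have at least $q$ nodes, so equality holds. Thus $X\cap X'$ and $X\cup X'$ are fragments whose boundaries together cover $\partial X\cup\partial X'$.

Choose fragments $X_1,\dots,X_h$ whose boundaries cover all nodes in separating sets of size $q$. Take $h$ minimal and, subject to this, minimize

$$\sum_i|X_i||X_i^*|=\sum_i|X_i|(\nu-q-|X_i|).$$

We may assume $h\ge1$ and $|X_i|\le|X_i^*|$ for all $i$. By strict concavity, replacing two non-nested sets by their intersection and union lowers this sum. Hence, for $i\ne j$, the set $X_i$ is nested with $X_j$ or with $X_j^*$. In the second case $|X_i|\le(\nu-q)/2\le|X_j^*|$ gives $X_i\subset X_j^*$. Any two members are thus nested or disjoint, and they form a forest under inclusion.

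By the minimality of $h$, each member has a boundary node that lies in the boundary of no other member. Suppose that $X\subsetneq X'\subsetneq X''$ are members, and let $v$ be such a node for $X'$. Then $v\in X''\setminus X$, and all its neighbors lie in $(X''\setminus X)\cup\partial X''$. Therefore

$$|X''\setminus X|>8q. \tag{12}$$

Let the forest have $\lambda$ leaves. Fewer than $2\lambda$ members are leaves or have several children. The remaining members have exactly one child and form fewer than $2\lambda$ maximal chains. Pair consecutive members in each chain, leaving at most one unpaired, and let $\pi$ be the total number of pairs. Then $h\le4\lambda+2\pi$.

For each pair $X'\subset X''$, with $X$ the child of $X'$, consider the set $X''\setminus X$. These sets and the leaves are pairwise disjoint. By (12), each has more than $8q$ nodes, so $8q(\lambda+\pi)\le\nu$. The number of covered nodes is at most $qh\le4q(\lambda+\pi)\le\nu/2$. $\square$
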